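\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\CF}{\mathcal F}
\newcommand{\CL}{\mathcal L}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eop}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{Minimax Goodness-of-Fit Testing in Nonparametric Regression:\\ the Optimal Random Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function $f$ on $\Delta=[0,1]^d$, $1\le d\le\infty$, is observed with standard Gaussian noise at $n$ random design points. We test $H_0:f=f_0$ against $H_1:f-f_0\in\CF$, $\|f-f_0\|\ge r_n$, where $\CF$ is an ellipsoid in $L_2(\Delta)$, and we ask which joint distribution of the design points is best.

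Independent uniform points turn out to be far from optimal. For Sobolev balls of smoothness $\sigma\ge d/2$, suitably dependent uniform points improve the separation rate from $n^{-2\sigma/(4\sigma+d)}$ to $n^{-1/2}\log n$, and no design drawn in advance does better. The sharp asymptotics are no longer Gaussian: the minimax type II error at level $\alpha$ is $(1-\alpha)\exp(-nr_n^2/L^2)+o(1)$, where $L=(d/2\sigma)\log n$. If the design is drawn in $K\ge2$ stages, $L^2$ is replaced by $2L$ times the $(K-1)$-fold iterated logarithm of $L$. For fully sequential designs it is replaced by $\sqrt{2/(\pi e)}\,L$.

The results hold under general conditions, which we verify for Sobolev, tensor product Sobolev, ANOVA, analytic and Sloan--Wo\'zniakowski ellipsoids. For the tensor product norms of finite smoothness, neither the rates nor the constants depend on the dimension or on the weights.
\end{abstract}

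\section{Introduction}

Suppose that we observe
\begin{equation}\label{model}
x_i=f(t_i)+\xi_i,\qquad i=1,\dots,n,
\end{equation}
where $t_i\in\Delta=[0,1]^d$, $1\le d\le\infty$, and the $\xi_i$ are independent $\mathcal N(0,1)$ variables. After subtracting the known function $f_0$, the goodness-of-fit problem is
\begin{equation}\label{hyp}
H_0:f=0\qquad\text{against}\qquad H_1:f\in\CF,\ \|f\|\ge r_n .
\end{equation}
Here $\|\cdot\|$ is the norm of $L_2(\Delta)$, $\CF$ is an ellipsoid and $r_n\to0$.

Ingster and Sapatinas \cite{ISa} solved this problem for independent uniform design points. They showed that the separation rates and the sharp asymptotics, which are of Gaussian type, agree with those of the white noise model \cite{ISu}. Extensions to composite null hypotheses are given in \cite{CD}. Several other results suggest that little can be gained by changing the design. Regular grids and independent uniform points are both asymptotically equivalent to white noise \cite{R}. The uniform design has maximin properties for lack-of-fit tests \cite{BD,W}. For estimation over H\"older balls, even a sequential choice of the points does not improve the rate \cite{CWN}.

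The aim of this paper is to find the best random design for (\ref{hyp}) and the corresponding error probabilities. In our design each $t_i$ is still uniform on $\Delta$, as in \cite{ISa}, and only independence is given up. We draw uniform sites $\zeta_1,\zeta_2,\dots$ and replicate the $j$th site a number of times roughly proportional to $(\log j)/j$. The size of $\CF$ then matters in a different way. In \cite{ISa} it enters through the number of relevant Fourier coefficients. Here it enters only through $L=\log M$, where $1/M$ is, roughly, the smallest volume on which a function of $\CF$ with norm $r_n$ can be concentrated. We prove that if $M=o(n)$, then the minimax type II error over all designs with $K$ stages is
$$
(1-\alpha)\exp\{-nr_n^2/D_K(L)\}+o(1),
$$
where
\begin{equation}\label{D}
D_1(L)=L^2,\qquad D_K(L)=2L\log_{K-1}L\ \ (2\le K<\infty),\qquad D_\infty(L)=\sqrt{\frac{2}{\pi e}}\,L .
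\end{equation}
Throughout, $\log_k$ is the $k$-fold iterated natural logarithm. The case $K=1$ answers the question above, and the other cases measure the value of feedback.

The closest earlier work concerns sampling from finitely or countably many populations. Under sequential sampling, a nonzero vector of means can be detected at a cost inversely proportional to its mean square, up to logarithmic factors. See \cite{C} for sparse signals, \cite{JHR} for the search for a biased coin with unknown parameters, and \cite{GTV} for general vectors. A nearly parametric rate for $K=\infty$ could therefore be anticipated, although these papers leave logarithmic gaps when the sparsity is unknown. Spreading a budget over many trade-offs between the number of sites and the accuracy per site is known in property testing as Levin's work investment strategy \cite{G}. Iterated logarithms appear as the price of few stages in best arm selection \cite{AAAK}. Sparse mixture priors in minimax testing go back to \cite{I}, and square-root stopping boundaries to \cite{Br,Sh}. To our knowledge, the exact rates and the sharp asymptotics for (\ref{hyp}) over a class of random designs have not been given before.

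Sections 3 and 4 contain the rate and sharp results. In Sections 5 and 6 we verify the assumptions for all the ellipsoids studied in \cite{ISa}. This requires an embedding theorem for Sloan--Wo\'zniakowski spaces, which also settles a point left open there. Section 7 contains further remarks, and the main proofs are in two appendices.

\section{Preliminaries and assumptions}

\subsection{Designs and minimax testing}

\begin{definition}
A \emph{$K$-stage design} consists of $K$ finite lists of points of $\Delta$, with repetitions allowed and with total length at most $n$. The $i$th list is a measurable function of the observations from stages $1,\dots,i-1$ and of a random seed independent of the noise. We write $K=\infty$ if the number of stages is not restricted.
\end{definition}

Thus $K=1$ allows an arbitrary joint distribution of $(t_1,\dots,t_n)$. The number $K\in\{1,2,\dots,\infty\}$ is fixed, and limits are taken as $n\to\infty$.

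A \emph{procedure} $\psi$ is a design together with a randomized test, which we also denote by $\psi$. Expectations $E_f$ are taken over both the design and the noise, as in \cite{ISa}. Put $\CF(r)=\{f\in\CF:\|f\|\ge r\}$ and
$$
\alpha(\psi)=E_0\psi,\qquad \beta(\CF,r,\psi)=\sup_{f\in\CF(r)}E_f(1-\psi).
$$
With infima over all $K$-stage procedures, let
$$
\beta_K(\CF,r,\alpha)=\inf_{\alpha(\psi)\le\alpha}\beta(\CF,r,\psi),\qquad
\gamma_K(\CF,r)=\inf_\psi\{\alpha(\psi)+\beta(\CF,r,\psi)\},
$$
where $\alpha\in(0,1)$. We call $r_n^*$ a \emph{separation rate} if $\gamma_K(\CF,r_n)\to1$ when $r_n/r_n^*\to0$, and $\gamma_K(\CF,r_n)\to0$ when $r_n/r_n^*\to\infty$.

Our procedures evaluate $f$ only at independent uniform sites, and the lower bounds in Section 6 use only smooth functions. So the choice of a version of $f\in L_2(\Delta)$ plays no role.

\subsection{Assumptions}

Given an orthonormal system $\{\phi_l\}_{l\in\CL}$ and coefficients $c_l>0$, let
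$$
\CF=\Big\{f=\sum_{l\in\CL}f_l\phi_l:\ \|f\|_c^2=\sum_{l\in\CL}c_l^2f_l^2\le1\Big\}.
$$
Of this structure, Theorems \ref{T1} and \ref{T2} use only that $af\in\CF$ for $f\in\CF$ and $a\in[0,1]$.

Let $M(r)\to\infty$ as $r\to0$, and put $L(r)=\log M(r)$. The following assumptions refer to all sufficiently small $r$. The first says that functions of $\CF$ with norm $r$ cannot concentrate on a volume much smaller than $1/M(r)$. The other two say that such concentration is nearly attained.

\medskip
{\bf (A1)} There are $q>2$ and $C<\infty$ such that
$$
\|f\|_q\le C\,M(r)^{1/2-1/q}\,r\qquad\text{for all } f\in\CF \text{ with }\|f\|=r.
$$

{\bf (A2)} For each $\delta\in(0,1)$ there are functions $g_1,\dots,g_m$, depending on $r$, with disjoint supports and with
$$
(1-\delta)L(r)\le\log m\le L(r),\qquad |g_j|\le1,\qquad \|g_j\|^2\ge(1-\delta)/m,
$$
such that, uniformly over $\sum_j\theta_j^2\le4mr^2$,
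$$
\inf_{f\in\CF}\ \sup_\Delta\Big|f-\sum_j\theta_jg_j\Big|=o\big(r/L(r)\big)\qquad\text{as } r\to0 .
$$

{\bf (A3)} For some $c>0$, the set $\CF(r)$ contains at least $cM(r)$ functions with disjoint supports.

\section{Rate optimality}

Write $M=M(r_n)$ and $L=L(r_n)$. With $D_K$ from (\ref{D}), set
\begin{equation}\label{u}
u_n=\frac{nr_n^2}{D_K(L)} .
\end{equation}
We need one condition on the sample size.

\medskip
{\bf (B1)}\qquad $M=o(n)$.

\begin{theorem}\label{T1}
Let $r_n\to0$.

(1) [Lower bounds] If {\bf (A2)} holds and $u_n\to0$, or if {\bf (A3)} holds and $n=o(M)$, then $\gamma_K(\CF,r_n)\to1$.

(2) [Upper bounds] If {\bf (A1)} and {\bf (B1)} hold and $u_n\to\infty$, then $\gamma_K(\CF,r_n)\to0$.
\end{theorem}

Substituting a power function for $M(r)$ gives the following.

\begin{corollary}\label{C1}
Assume {\bf (A1)}--{\bf (A3)} with $M(r)=r^{-1/\tilde\sigma}$. If $0<\tilde\sigma<1/2$, then $r_n^*=n^{-\tilde\sigma}$ for every $K$. If $\tilde\sigma\ge1/2$, then
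$$
r_n^*=\begin{cases}
n^{-1/2}\log n,&K=1,\\
n^{-1/2}(\log n\,\log_Kn)^{1/2},&2\le K<\infty,\\
n^{-1/2}(\log n)^{1/2},&K=\infty .
\end{cases}
$$
\end{corollary}

\section{Sharp optimality}

\subsection{Designs and tests}\label{proc}

Assume {\bf (B1)}, fix $\delta\in(0,1/4)$, and put
$$
\omega=\min\{L^{1/2},(n/M)^{1/4}\},\qquad m=\lceil\omega^2M\rceil,\qquad
\nu=(1-2\delta)^3\,\frac{\min(u_n,1/\delta)}{r_n^2}.
$$
Then
\begin{equation}\label{par}
\omega\to\infty,\qquad m=o(n),\qquad \log m\sim L,\qquad \nu D_K(L)\le(1-2\delta)^3n .
\end{equation}
Draw independent uniform sites $\zeta_1,\dots,\zeta_m\in\Delta$. The procedure $\psi_{n,\delta}$ is defined, for large $n$, as follows.

\medskip\noindent
\emph{Finite $K$.} For $1\le j\le m$ and $1\le i\le K$, let $b_j=\max(j-1,\delta)$ and
$$
h_{j,i}=\delta^{i-1}\sqrt{b_j/\nu},\qquad y_{j,i}=\log_{K-i+1}(jL^2),\qquad
w_{j,i}=\Big\lceil\frac{2y_{j,i}}{(1-2\delta)^2h_{j,i}^2}\Big\rceil .
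$$
To \emph{examine} $\zeta_j$ at stage $i$ means to take $w_{j,i}$ new observations there. The site \emph{survives} if their average exceeds $(1-\delta)h_{j,i}$ in absolute value. All sites are examined at stage 1. At each later stage, the survivors of the previous stage are admitted in increasing order of $j$, for as long as the stage uses at most $\delta n/K$ observations. We reject $H_0$ if some site survives stage $K$.

For $K=1$ this is a maximum-type test on a design with deterministic numbers of replicates. Any unused observations may be placed at $\zeta_1$ and ignored, so that all $n$ design points are uniformly distributed.

\medskip\noindent
\emph{The case $K=\infty$.} Put
$$
A=m/\nu,\qquad t_0=\omega/A,\qquad T=\nu\sqrt L .
$$
The sites are visited in turn, for as long as the $n$ observations last. At a site $\zeta$, join the partial sums of the observations by independent Brownian bridges. This gives a Brownian motion $X(t)$ with drift $f(\zeta)$, where $t$ now denotes time. The statistic
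$$
Y(t)=(X(t)^2-t)/t^2
$$
is an unbiased estimator of $f(\zeta)^2$. Let $V$ be an independent uniform variable on $(0,1)$, and set
\begin{equation}\label{tau}
\tau=t_0\ \text{ if }Y(t_0)\le AV,\qquad \tau=\inf\{t\ge t_0:Y(t)=0\}\ \text{ otherwise}.
\end{equation}
We leave the site at time $\tau\wedge T$, having used $\lceil\tau\wedge T\rceil$ observations. We reject $H_0$ if $\tau>T$ at some site. In words, after an initial thinning we stay at a site while the estimate of $f^2$ is positive.

\subsection{Sharp asymptotics}

\begin{theorem}\label{T2}
Let $r_n\to0$, and let $u_n$ be given by (\ref{u}).

(1) [Lower bounds] Assume {\bf (A2)}. Then
$$
\beta_K(\CF,r_n,\alpha)\ge(1-\alpha)e^{-u_n}+o(1),\qquad \gamma_K(\CF,r_n)\ge e^{-u_n}+o(1).
$$

(2) [Upper bounds] Assume {\bf (A1)} and {\bf (B1)}. If $\delta_n\to0$ slowly enough, then $\psi_n=\psi_{n,\delta_n}$ satisfies
$$
\alpha(\psi_n)=o(1),\qquad \beta(\CF,r_n,\psi_n)\le e^{-u_n}+o(1).
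$$
\end{theorem}

\begin{remark}{\rm
When $\psi_n$ accepts, one may still reject with probability $\alpha-\alpha(\psi_n)$ and keep the level $\alpha$. Hence, under {\bf (A1)}, {\bf (A2)} and {\bf (B1)},
\begin{equation}\label{sharp}
\beta_K(\CF,r_n,\alpha)=(1-\alpha)e^{-u_n}+o(1),\qquad\gamma_K(\CF,r_n)=e^{-u_n}+o(1).
\end{equation}}
\end{remark}

\begin{remark}{\rm
Here is an informal explanation of (\ref{D}). Suppose that $|f|=h$ on a set of measure $e^{-k}=r_n^2/h^2$, and $f=0$ elsewhere. About $e^k$ sites are needed to hit this set once. To recognize the hit, each site needs $2k/h^2$ observations, so the cost is $2k/r_n^2$. The scale $k\in[0,L]$ is unknown, and $\int_0^L2k\,dk=L^2$. Each further stage replaces $k$ by its logarithm in this cost. The term $e^{-u_n}$ is the Poisson probability of having no recognizable hit.}
\end{remark}

\begin{corollary}\label{C2}
Assume {\bf (A1)} and {\bf (A2)} with $M(r)=r^{-1/\tilde\sigma}$, $\tilde\sigma\ge1/2$. Let $r_n\asymp r_n^*$, with $r_n^*$ from Corollary \ref{C1}. Then (\ref{sharp}) holds, and
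$$
u_n\sim nr_n^2\times\begin{cases}
4\tilde\sigma^2/(\log n)^2,&K=1,\\
\tilde\sigma/(\log n\,\log_Kn),&2\le K<\infty,\\
\sqrt{2\pi e}\,\tilde\sigma/\log n,&K=\infty .
\end{cases}
$$
\end{corollary}
{\bf Proof.} We have $M\le r_n^{-2}=o(n)$ and $L\sim(\log n)/(2\tilde\sigma)$. \eop

\section{Tensor product Fourier basis}

Let $\phi_0=1$, $\phi_j(x)=\sqrt2\cos(2\pi jx)$ and $\phi_{-j}(x)=\sqrt2\sin(2\pi jx)$ for $j>0$. Put $\phi_l(t)=\prod_k\phi_{l_k}(t^k)$, where $l$ ranges over $\Z^d$ or, if $d=\infty$, over the finitely supported integer sequences. For finite $d$, let $H^a$ be the periodic Sobolev space of order $a$.

The first lemma yields {\bf (A1)} for product norms.

\begin{lemma}\label{emb}
Let
\begin{equation}\label{prod}
c_l=\prod_{j:\,l_j\ne0}j^s|2\pi l_j|^\sigma,\qquad\sigma>0,
\end{equation}
where either $d<\infty$ and $s\ge0$, or $d=\infty$ and $s>0$. Let $0<\sigma_0\le\sigma$, $\sigma_0<1/2$ and $1/q=1/2-\sigma_0$. Then
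\begin{equation}\label{GN}
\|f\|_q\le C\|f\|^{1-\sigma_0/\sigma}\|f\|_c^{\sigma_0/\sigma}.
\end{equation}
In particular, {\bf (A1)} holds with $M(r)=r^{-1/\sigma}$.
\end{lemma}
{\bf Proof.} The coefficients $c_l^{\sigma_0/\sigma}$ are again of the form (\ref{prod}). By H\"older's inequality it is therefore enough to treat $\sigma=\sigma_0$. We may also assume that $f$ is a trigonometric polynomial.

For a constant $a$ and a function $g$ with mean zero,
$$
\|a+g\|_q^2\le a^2+(q-1)\|g\|_q^2
$$
(see, e.g., \cite{Rio}). Indeed, $x\mapsto\|a+xg\|_q^2$ has zero derivative at $0$, and its second derivative is at most $2(q-1)\|g\|_q^2$ by H\"older's inequality. Apply the one-dimensional Sobolev inequality, with constant $S$, to $g$. Writing $c_{j,k}$ for the factor of (\ref{prod}) that belongs to coordinate $j$ and frequency $k$, with $c_{j,0}=1$, we get
$$
\Big\|\sum_ka_k\phi_k\Big\|_q^2\le C_j\sum_kc_{j,k}^2a_k^2,\qquad C_j=\max\{1,(q-1)S^2j^{-2s}\}.
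$$

We now tensorize, as in the theory of hypercontractivity \cite{Be}. If $f$ depends on $t^1,\dots,t^j$, write $f=\sum_kF_k(t^1,\dots,t^{j-1})\phi_k(t^j)$. The last bound and the triangle inequality in $L_{q/2}$ give
$$
\|f\|_q^2\le C_j\Big\|\sum_kc_{j,k}^2F_k^2\Big\|_{q/2}\le C_j\sum_kc_{j,k}^2\|F_k\|_q^2 .
$$
By induction, $\|f\|_q^2\le\|f\|_c^2\prod_jC_j$. Only finitely many factors differ from $1$. \eop

We next construct the functions for {\bf (A2)} and {\bf (A3)}. Let $d<\infty$. Take a $C^\infty$ function $G$ with compact support in $(0,1)$ such that $|G|\le1$, $\int G=0$ and $\int G^2\ge(1-\delta)^{1/d}$. For an integer $k\ge1$, consider the $m=k^d$ functions
\begin{equation}\label{bump}
g_j(t)=\prod_{i=1}^dG(kt^i-j_i),\qquad j\in\{0,\dots,k-1\}^d .
\end{equation}
They have disjoint supports and mean zero, $|g_j|\le1$, and $(1-\delta)/m\le\|g_j\|^2\le1/m$.

\begin{lemma}\label{bl}
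If $\sum_j\theta_j^2\le4mr^2$, then $\|\sum_j\theta_jg_j\|_{H^a}\le C_{a,\delta,d}\,k^ar$ for every $a\ge0$.
\end{lemma}
{\bf Proof.} For integer $a$ this follows by scaling, because the supports are disjoint. For other $a$, apply H\"older's inequality to the Fourier coefficients. \eop

\section{Examples: rate and sharp asymptotics in various ellipsoids}

The rates quoted below for independent uniform points are those of \cite{ISa}, under the smoothness restrictions given there.

\subsection{Multidimensional Sobolev norms}

Let $d<\infty$ and $\CL=\Z^d\setminus\{0\}$. Let $c_l^2=\sum_k|2\pi l_k|^{2\sigma}$ or $c_l^2=(\sum_k|2\pi l_k|^2)^\sigma$.

Take $0<\sigma_0<\min(\sigma,d/2)$ and $1/q=1/2-\sigma_0/d$. The embedding $H^{\sigma_0}\subset L_q$ and H\"older's inequality give (\ref{GN}). This is {\bf (A1)} with $M(r)=r^{-d/\sigma}$.

In (\ref{bump}) take $k=\lfloor cr^{-1/\sigma}\rfloor$ with a small $c=c(\delta)\le1$. By Lemma \ref{bl}, all the sums in {\bf (A2)} belong to $\CF$, so {\bf (A2)} holds. For $\delta=1/2$, the functions $2r\sqrt m\,g_j$ give {\bf (A3)}.

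Thus Corollaries \ref{C1} and \ref{C2} apply with $\tilde\sigma=\sigma/d$. For independent points and $\sigma>d/4$, the rate is $n^{-2\sigma/(4\sigma+d)}$. Throughout this range, a one-stage design improves it by a power of $n$.

\subsection{Tensor product Sobolev norm and ANOVA subspaces}

Let $d<\infty$ and let $c_l$ be given by (\ref{prod}) with $s=0$. For $1\le d_0\le d$, let $\CL$ consist of the $l\in\Z^d$ with at most $d_0$, or with exactly $d_0$, nonzero coordinates. This includes $\CL=\Z^d$.

Lemma \ref{emb} gives {\bf (A1)} with $M(r)=r^{-1/\sigma}$. For {\bf (A2)} and {\bf (A3)}, use
$$
g_j(t)=G(kt^1-j)\,G(t^2)\cdots G(t^{d_0}),\qquad 0\le j<k=\lfloor cr^{-1/\sigma}\rfloor .
$$
Their Fourier indices have exactly $d_0$ nonzero coordinates, and $\|\cdot\|_c$ factorizes over the coordinates. So Lemma \ref{bl} in dimension one applies as before.

Corollaries \ref{C1} and \ref{C2} hold with $\tilde\sigma=\sigma$. For independent points the rate is $(n^{-2}\log^{d_0-1}n)^{\sigma/(4\sigma+1)}$. With the optimal design, $d$ and $d_0$ disappear from both the rate and the constant.

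\subsection{Multivariable analytic functions}

Let $d<\infty$, $\CL=\Z^d$ and $c_l^2=\prod_k\cosh(2\pi\kappa l_k)$ with $\kappa>0$. Put $\varrho=\log(1/r)$ and $M(r)=\varrho^d$.

Let $f\in\CF$ with $\|f\|=r$. Split its Fourier series at $|l|_\infty=J=\lceil\varrho/(\pi\kappa)\rceil$. The Cauchy--Schwarz inequality gives
$$
\|f\|_\infty\le C(J^{d/2}r+e^{-\pi\kappa J})\le C'M(r)^{1/2}r .
$$
Since $\|f\|_q\le\|f\|^{2/q}\|f\|_\infty^{1-2/q}$, {\bf (A1)} follows.

For {\bf (A2)}, take $k=\lceil\varrho^{1-\delta}\rceil$ in (\ref{bump}). Let $f$ be the projection of $g=\sum_j\theta_jg_j$ onto the frequencies $|l|_\infty\le\varrho/(2\pi\kappa d)$. Then $\|f\|_c^2\le e^\varrho\|g\|^2\le4r\le1$. By Lemma \ref{bl}, for $a>d/2$,
$$
\|f-g\|_\infty\le C\varrho^{d/2-a}\|g\|_{H^a}=O(r\varrho^{d/2-\delta a}).
$$
This is $o(r/L(r))$ when $a$ is large.

For $r_n=n^{-1/2+o(1)}$, condition {\bf (B1)} holds and $L\sim d\log\log n$. Hence (\ref{sharp}) holds with $u_n\sim nr_n^2/D_K(d\log\log n)$. In particular, for $K=1$,
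$$
r_n^*=n^{-1/2}\log\log n,
$$
compared with $n^{-1/2}(\log n)^{d/4}$ for independent points.

\subsection{Sloan--Wo\'zniakowski norm}

Let $d=\infty$, and let $c_l$ be given by (\ref{prod}) with $s>0$. Lemma \ref{emb} gives {\bf (A1)} with $M(r)=r^{-1/\sigma}$. The functions of Section 6.2 with $d_0=1$ give {\bf (A2)} and {\bf (A3)}. So Corollaries \ref{C1} and \ref{C2} hold with $\tilde\sigma=\sigma$, however small $s$ is. Testing a function of infinitely many variables has the same sharp asymptotics as testing a function of one variable. For independent points, the exponent of the rate depends on $\min(\sigma,s)$.

Lemma \ref{emb} also shows that, for $\sigma>1/4$ and any $s>0$, the set $\CF$ is bounded in $L_q$ for some $q>4$. This is the moment assumption of \cite{ISa}. It was verified there only for $\min(\sigma,s)>1/2$, and the range $\min(\sigma,s)>1/4$ was left open.

\section{Some general remarks}

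\subsection{Deterministic designs}

Replication does not give these gains unless the sites are random, as a standard argument shows. Let $N=\#\{l:c_l<1/r_n\}$. In all our examples $\sum_{c_l<1/r_n}\phi_l^2\equiv N$ (see \cite[Lemma 5.1]{ISa}). For fixed $t_1,\dots,t_n$, the empirical Gram matrix of these $\phi_l$ therefore has trace $N$. It has $N'\ge N/2$ orthonormal eigenfunctions $e_l$ with eigenvalues at most $2$.

The functions $r_nN'^{-1/2}\sum_l\pm e_l$ lie in $\CF(r_n)$. Under random signs, the likelihood ratio has second moment at most
$$
\cosh^{N'}(2nr_n^2/N')\le\exp(4n^2r_n^4/N).
$$
So detection is impossible if $n^2r_n^4/N\to0$, just as for independent points.

\subsection{Bounded functions and adaptivity}

The class $\{f:|f|\le1\}$ satisfies {\bf (A1)}--{\bf (A3)} with $M(r)=r^{-2}$. Indeed $\|f\|_q\le r^{2/q}$, and one can take as $g_j$ the indicators of $\lfloor1/(4r^2)\rfloor$ cells of equal volume. Hence Corollaries \ref{C1} and \ref{C2} hold for this class with $\tilde\sigma=1/2$, without any smoothness.

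Our procedures depend on $\CF$ only through $M$, and {\bf (A1)} is preserved when $M$ is increased. The procedure built for $M(r)=r^{-2}$ is therefore rate optimal simultaneously for all the examples with $\tilde\sigma\ge1/2$.

\subsection{Limitations}

For $\tilde\sigma<1/2$ we obtain the rate but not the sharp asymptotics. The number of stages is fixed or unrestricted, and slowly growing $K$ is not treated. The remainder terms in our proofs decay only logarithmically, or more slowly, so (\ref{sharp}) should not be used as a small-sample approximation.

\section{Appendix 1: proof of lower bounds}

Below, $\varphi$ is the standard Gaussian density and $\xi\sim\mathcal N(0,1)$. Note that $D_\infty(L)=2\varphi(1)L$.

\subsection{Lower bounds for Theorem \ref{T2}}

\subsubsection{Priors}

By passing to subsequences we may assume that $u_n=O(1)$. Fix $\delta\in(0,1/4)$, take $g_1,\dots,g_m$ from {\bf (A2)}, and put $\rho=r_n/(1-\delta)$. \emph{In the rest of Section 8.1, $L$ stands for $\log m$.} Let
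$$
k_0=L/\log L,\qquad I=[k_0,L-k_0],\qquad p=e^{-k},\qquad h=\rho e^{k/2},
$$
so that $ph^2=\rho^2$ for every $k$. Let $\pi$ be the probability distribution on $I$ with density proportional to $k$ if $K=1$, and with constant density if $K\ge2$. Draw $k$ from $\pi$. Given $k$, let the $\theta_j$ be independent, equal to $\pm h$ with probability $p/2$ each and to $0$ otherwise. Put $g_\theta=\sum_j\theta_jg_j$.

Since $mp\ge e^{k_0}\to\infty$, Chebyshev's inequality shows that $\sum_j\theta_j^2/(m\rho^2)\to1$ in probability. With probability tending to one, therefore,
$$
\sum_j\theta_j^2\le4mr_n^2,\qquad\|g_\theta\|^2\ge(1-\delta)^{-1/2}r_n^2 .
$$
For such $\theta$, {\bf (A2)} provides $f_\theta\in\CF(r_n)$ with $\sup|f_\theta-g_\theta|=o(r_n/L)$. Under any design, the Kullback--Leibler divergence between $P_{f_\theta}$ and $P_{g_\theta}$ is at most
$$
\tfrac n2\sup|f_\theta-g_\theta|^2=o(nr_n^2/L^2)=o(1).
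$$
So it suffices to bound the average type II error under $P_{g_\theta}$.

An observation at a point $\zeta$ in the support of $g_j$ can be generated as
$$
g_j(\zeta)(\theta_j+\xi')+(1-g_j(\zeta)^2)^{1/2}\xi''
$$
with independent standard Gaussian $\xi',\xi''$. Points outside all the supports are assigned to $j=1$. We include the variables $\xi''$ in the seed and condition on the seed. We are left with a nonrandomized $K$-stage rule that takes at most $n$ observations from the populations $\mathcal N(\theta_j,1)$, $1\le j\le m$.

\subsubsection{Likelihood ratio}

Let $T_j$ be the number of observations from population $j$, and $S_j$ their sum. Put
$$
\ell(t,x)=\cosh(hx)e^{-h^2t/2},\qquad \ell_j=\ell(T_j,S_j).
$$
The Bayesian likelihood ratio is
$$
\Lambda=\int\Lambda_k\,\pi(dk),\qquad\Lambda_k=\prod_{j=1}^m\{1+p(\ell_j-1)\}.
$$

\begin{proposition}\label{P}
Let $\lambda=n\rho^2/\{(1-\delta)D_K(L)\}$. Then $E_0(e^{-\lambda}-\Lambda)_+\to0$, uniformly over $K$-stage rules.
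\end{proposition}

The proposition gives $E_0[(1-\psi)\Lambda]\ge(1-E_0\psi)e^{-\lambda}-o(1)$ for every test, and this bound can be averaged over the seed. By {\bf (A2)}, $\lambda\le(1-\delta)^{-5}u_n+o(1)$. Letting $\delta\to0$ yields Theorem \ref{T2} (1).

It remains to prove the proposition. All expectations are now under $H_0$. Represent the observations from population $j$ as the increments of a Brownian motion $W_j$, with $W_1,\dots,W_m$ independent. Given the other motions, the number of observations taken from population $j$ up to any fixed stage is a bounded stopping time for $W_j$, and so is $T_j$.

\begin{lemma}\label{ito}
Let $w\ge0$ have a locally Lipschitz derivative, and let $Ew(\xi)<\infty$. Suppose that, for some $c\ge0$,
$$
\mathcal Dw:=w-\tfrac12zw'+\tfrac12w''\le c\quad\text{a.e.}
$$
Then $E[\tau\,w(W(\tau)/\sqrt\tau);\ \tau>0]\le cE\tau$ for every bounded stopping time $\tau$ of a Brownian motion $W$.
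\end{lemma}
{\bf Proof.} By It\^o's formula, $tw(W(t)/\sqrt t)-ct$ is a local supermartingale for $t\ge t_1>0$. It is bounded below on bounded intervals, so
$$
E[\tau\,w(W(\tau)/\sqrt\tau);\ \tau>t_1]\le t_1Ew(\xi)+cE\tau .
$$
Let $t_1\to0$. \eop

We shall often integrate over the scale $k$ with $t>0$ fixed. Put $s=h^2t$ and $z=x/\sqrt t$. Then
\begin{equation}\label{cv}
p\,dk=\rho^2t\,s^{-2}ds,\qquad \ell(t,x)=\cosh(z\sqrt s)\,e^{-s/2}.
\end{equation}

\begin{lemma}\label{mom}
(1) If $t$ is deterministic and $s=h^2t\le2(1-\delta)y$, then
\begin{equation}\label{m1}
E|\ell(t,W(t))-1|^{1+\delta}\le2\min(s,1)^{1+\delta}e^{\delta(1-\delta^2)y}.
\end{equation}
(2) If $\tau$ is a bounded stopping time and $\eta\ge1$, then
\begin{align}
\int p\,P(h^2\tau>\eta)\,dk&\le\eta^{-1}\rho^2E\tau,\label{m2}\\
\int p\,E[(\ell(\tau,W(\tau))-1)^2;\ h^2\tau\le\eta]\,dk&\le6e^{4\eta}\rho^2E\tau.\label{m3}
\end{align}
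\end{lemma}
{\bf Proof.} (1) For $s\le1$, use $E(\ell-1)^2=\cosh s-1\le s^2$. For $s>1$, use $|\ell-1|^{1+\delta}\le1+\ell^{1+\delta}$ and the bound $E\ell^{1+\delta}\le e^{\delta(1+\delta)s/2}$, which follows from convexity.

(2) The bound (\ref{m2}) is immediate from (\ref{cv}). Next, $|\ell-1|\le se^{|z|}$ for $s\le1$, and $|\ell-1|\le e^{\sqrt\eta|z|}$ for $1<s\le\eta$. Hence
$$
\int_0^\eta(\ell-1)^2s^{-2}ds\le2e^{2\sqrt\eta|z|}\le2e^{4\eta}e^{z^2/4}.
$$
Since $\mathcal De^{z^2/4}=e^{z^2/4}(10-z^2)/8\le3$, Lemma \ref{ito} gives (\ref{m3}). \eop

\subsubsection{Proof of Proposition \ref{P} for finite $K$}

Put $y=k$ if $K=1$, and $y=\log_{K-1}L$ if $K\ge2$. The first-stage sample sizes $T_j^{(1)}$ are deterministic. Call $j$ \emph{heavy} at scale $k$ if $h^2T_j^{(1)}>2(1-\delta)y$, and \emph{light} otherwise. Let $J(k)$ be the number of heavy indices, and let $\Lambda_k'$ be the product of the light factors of $\Lambda_k$. Then $\Lambda_k\ge(1-p)^{J(k)}\Lambda_k'$. By Jensen's inequality,
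\begin{equation}\label{split}
\Lambda\ge\exp\Big\{-(1+o(1))\int pJ(k)\,\pi(dk)\Big\}-\int|\Lambda_k'-1|\,\pi(dk).
\end{equation}

\emph{Heavy indices.} Let $K=1$. The index $j$ is heavy when $ke^{-k}<\rho^2T_j/\{2(1-\delta)\}$. The function $ke^{-k}$ decreases on $I$, and $\int_a^\infty ke^{-k}dk\le(1+1/k_0)ae^{-a}$ for $a\ge k_0$. Since $\int_Ik\,dk\sim L^2/2$,
$$
\int pJ(k)\,\pi(dk)\le\frac{2+o(1)}{L^2}\sum_j\frac{\rho^2T_j}{2(1-\delta)}\le(1+o(1))\lambda .
$$
For $K\ge2$, (\ref{m2}) bounds the same integral by $n\rho^2/\{2(1-\delta)y|I|\}\sim\lambda$.

\emph{Light indices.} Both $\Lambda_k'$ and $\ell_j$ are likelihood ratios, so they have mean one. Let $\chi(x)=x-\log(1+x)$. By Pinsker's inequality,
$$
(E|\Lambda_k'-1|)^2\le2\mathcal K(k),\qquad
\mathcal K(k):=-E\log\Lambda_k'=\sum_{j\ \rm light}E\chi(p(\ell_j-1)).
$$
In view of (\ref{split}), it suffices to show that
\begin{equation}\label{KL}
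\int\mathcal K(k)\,\pi(dk)\to0 .
\end{equation}
We use the inequality $\chi(x)\le\min(x^2,|x|)\le|x|^{1+\delta}$, valid for $x\ge-1/2$.

For $K=1$, (\ref{m1}) gives
$$
\mathcal K(k)\le2p^{1+\delta}e^{\delta(1-\delta^2)k}\sum_jh^2T_j\le2n\rho^2e^{-\delta^3k_0}\to0,
$$
because $n\rho^2=O(L^2)$.

Now let $K\ge2$. Fix $j$, and let $I_j\subset I$ be the set of scales at which $j$ is light. Let $T_j^{(i)}$ be its sample size after stage $i$, let $\ell^{(i)}$ be the corresponding value of $\ell$, and put $s_i=h^2T_j^{(i)}$. Define
$$
\eta_K=k_0/8,\qquad\eta_{i-1}=(\log\eta_i)/16\quad(3\le i\le K).
$$
Then $\log\eta_2\sim y$, and $1\le\eta_2\le\dots\le\eta_K$ for large $n$. The variable $s_i$ is determined by the first $i-1$ stages, so for $i\ge2$
$$
a_i(k):=E[\ell^{(i)}+1;\ s_i>\eta_i]=E[\ell^{(i-1)}+1;\ s_i>\eta_i].
$$
We go backwards through the stages. At the last stage,
$$
E\chi(p(\ell_j-1))\le p^2E[(\ell^{(K)}-1)^2;\ s_K\le\eta_K]+p\,a_K(k).
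$$
Since $p\le e^{-k_0}$, (\ref{m3}) yields
\begin{equation}\label{s1}
\int_{I_j}E\chi(p(\ell_j-1))\,dk\le6e^{-k_0/2}\rho^2ET_j+\int_{I_j}p\,a_K\,dk .
\end{equation}
For $3\le i\le K$, use $\ell+1\le2+B+(\ell-1)^2/B$ with $B=\sqrt{\eta_i}$ on the event $s_{i-1}\le\eta_{i-1}$. This gives
$$
a_i\le a_{i-1}+(2+B)P(s_i>\eta_i)+B^{-1}E[(\ell^{(i-1)}-1)^2;\ s_{i-1}\le\eta_{i-1}].
$$
By (\ref{m2}), (\ref{m3}) and the relation $e^{4\eta_{i-1}}=\eta_i^{1/4}$,
\begin{equation}\label{s2}
\int_{I_j}p\,a_i\,dk\le\int_{I_j}p\,a_{i-1}\,dk+9\eta_i^{-1/4}\rho^2ET_j .
\end{equation}
For $i=2$, use $\ell+1\le2+B+B^{-\delta}|\ell-1|^{1+\delta}$ with $B=e^{(1-\delta^2/2)y}$. On $I_j$ the bound (\ref{m1}) applies to $\ell^{(1)}$. Also $\int_0^\infty\min(s,1)^{1+\delta}s^{-2}ds=1+1/\delta$. By (\ref{cv}) and (\ref{m2}),
\begin{equation}\label{s3}
\int_{I_j}p\,a_2\,dk\le\Big\{\frac{2+B}{\eta_2}+2(1+1/\delta)e^{-\delta^3y/2}\Big\}\rho^2ET_j .
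\end{equation}
Since $\log\eta_2\sim y$, each coefficient of $\rho^2ET_j$ in (\ref{s1})--(\ref{s3}) is $O(e^{-cy})$ for some $c=c(\delta)>0$. Summing over $j$, we obtain
$$
\int\mathcal K(k)\,\pi(dk)=O(e^{-cy}n\rho^2/L)=O(ye^{-cy})\to0 .
$$
This proves (\ref{KL}). \eop

\subsubsection{Proof of Proposition \ref{P} for $K=\infty$}

Let $c_*=1/(2\varphi(1))$. The next lemma is the source of this constant.

\begin{lemma}\label{key}
As $B\to\infty$, uniformly over bounded stopping times $\tau$,
$$
E\int p\,(\ell(\tau,W(\tau))-B)_+\,dk\le(c_*+o(1))\rho^2E\tau .
$$
\end{lemma}
{\bf Proof.} Define an even function $v$ by $v=0$ on $[-1,1]$ and
$$
v(z)=(z^2-1)\int_1^z\frac{1-x\varphi(x)/\varphi(1)}{(x^2-1)^2\varphi(x)}\,dx,\qquad z>1.
$$
The numerator is nonnegative and has a double zero at $x=1$. Thus $v\ge0$ and $v'$ is locally Lipschitz. Since $\mathcal D(z^2-1)=0$, for $z>1$ we have
$$
\mathcal Dv=\frac{\{1-z\varphi(z)/\varphi(1)\}'}{2(z^2-1)\varphi(z)}=c_* .
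$$
By l'H\^opital's rule, $v(z)\sim1/\{z^3\varphi(z)\}$ as $z\to\infty$. In particular $Ev(\xi)<\infty$, and Lemma \ref{ito} applies to $v$ with $c=c_*$.

By (\ref{cv}) with $s=a^2$, the integral in the lemma is at most $\rho^2\tau\,v_B(W(\tau)/\sqrt\tau)$, where
$$
v_B(z)=2\int_0^\infty\big(\cosh(az)e^{-a^2/2}-B\big)_+a^{-3}da .
$$
This function vanishes for $z^2\le2\log B$, because $\cosh(az)e^{-a^2/2}\le e^{z^2/2}$. For $B\ge2$ and $z>0$,
$$
v_B(z)\le\frac1{\varphi(z)}\int_{1/z}^\infty\varphi(a-z)a^{-3}da\sim\frac1{z^3\varphi(z)}\qquad(z\to\infty).
$$
Hence $v_B\le(1+o(1))v$ uniformly on $\mathbb R$ as $B\to\infty$. \eop

Take $B=L$, put $\bar\ell=\min(\ell,B)$, and define
$$
F(t,x)=\int_I\{p(1-\bar\ell)+p^2(1-\bar\ell)^2\}\,dk .
$$
Jensen's inequality and the bound $\log(1+x)\ge x-x^2$, $x\ge-1/2$, give
\begin{equation}\label{J}
\Lambda\ge\exp\Big\{-|I|^{-1}\sum_jF(T_j,S_j)\Big\}.
\end{equation}
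Since $pB\le1$, we have $|F|\le2\int_Ip|1-\bar\ell|\,dk\le\varepsilon$, where $\varepsilon=2Le^{-k_0}$. Note that $\varepsilon L\to0$.

Let $\tau$ be a bounded stopping time, and evaluate $\ell$ and $F$ at $(\tau,W(\tau))$. We have $E\ell=1$ and $-\log\ell\le h^2\tau/2$, so
$$
E(1-\bar\ell)^2\le4B\,E(1-\sqrt\ell)^2\le4B\,E(\ell-1-\log\ell)\le2Bh^2E\tau .
$$
Also $E(1-\bar\ell)=E(\ell-B)_+$. Lemma \ref{key} and the Cauchy--Schwarz inequality now give
\begin{equation}\label{F}
EF\le(c_*+o(1))\rho^2E\tau,\qquad EF^2\le4\varepsilon L\rho^2E\tau .
\end{equation}

Let $c=c_*/(1-\delta)$. We claim that, for large $n$ and all bounded stopping times $\tau$,
\begin{equation}\label{one}
EZ(\tau,W(\tau))\le1,\qquad Z(t,x):=\exp\{F(t,x)-c\rho^2t\}.
\end{equation}
Put $\tau'=\min(\tau,\sqrt\varepsilon/\rho^2)$. On the event $\tau>\tau'$ we have $2\varepsilon=2\sqrt\varepsilon\rho^2\tau'$. As $|F|\le\varepsilon$, it follows that
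$$
\log Z(\tau,W(\tau))\le U:=F(\tau',W(\tau'))-(c-2\sqrt\varepsilon)\rho^2\tau' .
$$
Here $|U|\le1$ for large $n$. By (\ref{F}),
$$
EU\le(c_*-c+o(1))\rho^2E\tau',\qquad EU^2\le o(1)\rho^2E\tau'.
$$
Since $e^U\le1+U+U^2$, the claim follows.

We pass from one population to all of them by a Snell envelope (a different reduction of this kind is used in \cite{LV}). Let $Z^*(n,\cdot)=Z(n,\cdot)$ and, for integers $t<n$,
$$
Z^*(t,x)=\max\{Z(t,x),\,EZ^*(t+1,x+\xi)\}.
$$
By (\ref{one}), $Z^*(0,0)\le1$. Each observation changes the state of exactly one population. So the product of $Z^*$ over the current states is a supermartingale, whatever the sampling rule. Therefore $E\prod_jZ(T_j,S_j)\le1$, and
$$
P\Big(\sum_jF(T_j,S_j)>cn\rho^2+\sqrt L\Big)\le e^{-\sqrt L}.
$$
Since $(cn\rho^2+\sqrt L)/|I|=\lambda+o(1)$, the proposition follows from (\ref{J}). This completes the proof of Theorem \ref{T2} (1). \eop

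\subsection{Lower bounds for Theorem \ref{T1}}

The case $u_n\to0$ follows from Theorem \ref{T2} (1). Under {\bf (A3)}, take at least $cM$ functions in $\CF(r_n)$ with disjoint supports. A design meets at most $n$ of these supports. So for one of the functions, say $f$, the support is met with $P_0$-probability at most $n/(cM)$. Outside this event, the runs of the procedure under $0$ and under $f$, with the same seed and noise, coincide. Hence $\gamma_K(\CF,r_n)\ge1-n/(cM)$. \eop

\section{Appendix 2: proof of upper bounds}

\subsection{Upper bounds for Theorem \ref{T2}}

We return to the notation of Section \ref{proc}. We show that, for fixed $\delta$,
\begin{equation}\label{goal}
\alpha(\psi_{n,\delta})=o(1),\qquad\beta(\CF,r_n,\psi_{n,\delta})\le\exp(\delta-\nu r_n^2)+o(1).
\end{equation}
This suffices, because $\exp\{\delta-(1-2\delta)^3\min(u,1/\delta)\}\to e^{-u}$ uniformly over $u\ge0$ as $\delta\to0$.

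\begin{lemma}\label{trunc}
Uniformly over $f\in\CF(r_n)$,
$$
\int_\Delta\min(\nu f^2,m/\omega)\ge\nu r_n^2-o(1).
$$
\end{lemma}
{\bf Proof.} Scaling $f$ down decreases the integral, so assume that $\|f\|=r_n$. We have $m/\omega\ge\omega M$ and $\nu r_n^2\le1/\delta$. By {\bf (A1)},
$$
\int_\Delta(\nu f^2-\omega M)_+\le\nu^{q/2}\|f\|_q^q(\omega M)^{1-q/2}\le C^q(\nu r_n^2)^{q/2}\omega^{1-q/2}=o(1).
$$
\eop

\subsubsection{Finite $K$}

\emph{Sample size.} Since $\log m\sim L$, we have $\sum_j1/b_j\sim L$ and
$$
2\sum_{j\le m}\frac{\log_K(jL^2)}{b_j}\le(1+o(1))D_K(L).
$$
By (\ref{par}), stage 1 uses at most $m+(1-2\delta+o(1))n\le(1-\delta)n$ observations. The later stages use at most $\delta n$ in total.

\emph{Type I error.} Suppose that $\zeta_j$ is examined at stage $i$. Conditionally on the sites and the earlier stages, the bound $P(|\xi|\ge x)\le e^{-x^2/2}$ gives
\begin{align}
P(\zeta_j\text{ survives})&\le e^{-y_{j,i}}&&\text{if }|f(\zeta_j)|\le\delta h_{j,i},\label{weak}\\
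P(\zeta_j\text{ survives})&\ge1-e^{-\delta^2y_{j,i}}&&\text{if }|f(\zeta_j)|\ge h_{j,i}.\label{strong}
\end{align}
By (\ref{weak}) with $i=K$, we get $\alpha(\psi_{n,\delta})\le\sum_{j\le m}1/(jL^2)=o(1)$.

\emph{Type II error.} Call $\zeta_j$ \emph{$i$-strong} if $|f(\zeta_j)|\ge h_{j,i}$. An $i$-strong site is also $(i+1)$-strong. For $x\ge0$, at least $\min(x,m)-\delta$ of the indices $j\le m$ satisfy $b_j\le x$. By the independence of the sites and Lemma \ref{trunc},
\begin{equation}\label{hit}
P_f(\text{no site is 1-strong})\le\exp\Big\{\delta-\int_\Delta\min(\nu f^2,m)\Big\}\le e^{\delta-\nu r_n^2}+o(1).
\end{equation}

If some $i$-strong site is examined at stage $i$, the first such site survives with probability $1-o(1)$. This follows from (\ref{strong}), since $y_{j,i}\ge\log_K(L^2)\to\infty$.

For $i<K$, consider the survivors of stage $i$ that are not $(i+1)$-strong. By (\ref{weak}) and the identity $e^{y_{j,i}}=y_{j,i+1}$, the expected number of observations that they require at stage $i+1$ is at most
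$$
\sum_je^{-y_{j,i}}w_{j,i+1}\le m+O\Big(\nu\sum_j1/b_j\Big)=m+O(\nu L)=o(n).
$$
The last step uses $D_K(L)/L\to\infty$. Moreover, $\max_jw_{j,i+1}\le1+O(\nu\log L)=o(n)$. By Markov's inequality, outside an event of probability $o(1)$, the allowance $\delta n/K$ covers all these survivors and any one further site. In that case the first $(i+1)$-strong survivor, if there is one, is examined at stage $i+1$.

By induction on $i$, the probability that a 1-strong site exists but $H_0$ is accepted is $o(1)$, uniformly in $f$. Together with (\ref{hit}), this proves (\ref{goal}). \eop

\subsubsection{The case $K=\infty$}

\begin{lemma}\label{rule}
Let $X$ have drift $h$, and let $\tau$ be given by (\ref{tau}). Then $\tau<\infty$ a.s.\ if $h=0$. For every $h$ and $t\ge t_0$,
$$
P(t<\tau<\infty)\le\frac{2\varphi(1)}{At},\qquad
P(\tau=\infty)\ge\Big(1-\frac4\omega\Big)\frac{\min(h^2,A/\omega)}A .
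$$
\end{lemma}
{\bf Proof.} By time inversion, $B(u)=uX(1/u)$ is a Brownian motion without drift, started at $B(0)=h$. Thus
$$
R(u)=B(u)^2-u=Y(1/u)
$$
is a martingale with mean $h^2$. Put $u_0=1/t_0=A/\omega$, and let $\Omega_u$ be the event that $R>0$ on $[u,u_0]$. Optional stopping at the first zero after $u$ gives
$$
E[R(u_0);\Omega_u]=ER(u)_+=h^2+ER(u)_-,\qquad0\le u\le u_0 .
$$
By Anderson's inequality, for $u>0$,
$$
ER(u)_-=uE\{1-(\xi+h/\sqrt u)^2\}_+\le uE(1-\xi^2)_+=2\varphi(1)u.
$$

We have $\{\tau>t\}=\{R(u_0)>AV\}\cap\Omega_{1/t}$. If $h=0$, this gives $P(\tau>t)\le2\varphi(1)/(At)$, and the lemma follows in that case. If $h\ne0$, then $\{\tau=\infty\}=\{R(u_0)>AV\}\cap\Omega_0$, and
$$
P(t<\tau<\infty)\le A^{-1}E[R(u_0);\ \Omega_{1/t}\setminus\Omega_0]=A^{-1}ER(1/t)_-\le\frac{2\varphi(1)}{At}.
$$

For the second bound, take $h>0$ by symmetry. Then $\Omega_0=\{B(u)>\sqrt u\text{ on }[0,u_0]\}$, so $P(\tau=\infty)$ increases with $h$. We may therefore assume that $h^2\le u_0$. Let $R^*\ge0$ be $R$ stopped at its first zero, and let $\mu_i=ER^*(u_0)^i$, so that $\mu_1=h^2$. Since $d\langle R\rangle=4(R+u)\,du$, It\^o's formula gives
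$$
\mu_3=h^6+12\int_0^{u_0}\{ER^*(u)^2+uh^2\}\,du\le12u_0\mu_2+7u_0^2h^2 .
$$
Together with $\mu_2^2\le\mu_1\mu_3$, this implies $\mu_2\le13u_0h^2$. Using $\min(1,x)\ge x-x^2/4$, we conclude that
$$
P(\tau=\infty)=E\min\{1,R^*(u_0)/A\}\ge\frac{h^2}A\Big(1-\frac{13}{4\omega}\Big).
$$
\eop

\emph{Type I error.} By Lemma \ref{rule},
$$
\alpha(\psi_{n,\delta})\le\frac{2\varphi(1)m}{AT}=\frac{2\varphi(1)}{\sqrt L}=o(1).
$$

\emph{Type II error.} Define $\tau_1,\dots,\tau_m$ at all the sites as though the sample size were unlimited. They are independent and identically distributed. By Lemmas \ref{rule} and \ref{trunc},
$$
P_f(\text{all }\tau_j<\infty)\le\exp\Big\{-\Big(1-\frac4\omega\Big)\int_\Delta\min(\nu f^2,m/\omega)\Big\}\le e^{-\nu r_n^2}+o(1).
$$
Let $Q$ be the sum of $\lceil\tau_j\wedge T\rceil$ over the sites with $\tau_j<\infty$. If some $\tau_j=\infty$ and $Q+T+1\le n$, then $H_0$ is rejected. Since $\log(T/t_0)\sim L$, Lemma \ref{rule} and (\ref{par}) give, for every $f$,
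$$
E_fQ\le m\Big\{1+t_0+\frac{2\varphi(1)}A\log\frac T{t_0}\Big\}
=m+(1+o(1))\nu D_\infty(L)\le(1-\delta)n .
$$
The summands of $Q$ are independent and at most $T+1=o(n)$. Hence ${\rm Var}_fQ\le(T+1)E_fQ=o(n^2)$, and $P_f(Q+T+1>n)=o(1)$ uniformly in $f$. This proves (\ref{goal}) and completes the proof of Theorem \ref{T2}. \eop

\subsection{Upper bounds for Theorem \ref{T1}}

Apply Theorem \ref{T2} (2) with $u_n\to\infty$. \eop

\end{document}
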